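# A necessary and sufficient extremum principle for the optimal control of multiple integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for Fredholm and Volterra integral equations of any finite multiplicity. The kernels are smooth in the state and the control, the state and control sets are bounded Borel sets, the state equation is Lipschitz stable, and a bounded co-state exists. We replace Belbas's formulas for the first and second variations by an exact increment formula, and deduce Pontryagin's principle. Our main theorem says that a control is globally optimal, with quadratic growth in $L^1$, if and only if it minimizes pointwise a Hamiltonian of finitely many points with a positive growth parameter. The same principle, required for all negative values of the parameter, characterizes global optimality without growth. No convexity or Legendre condition is needed. Examples show that the number of points cannot be bounded in terms of the multiplicity of the problem.

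## 1. Multiple integral equations.

Let $G\subset\mathbb R^d$ be bounded and open, with Lebesgue measure normalized so that $|G|=1$. Let $X(x)\subset\mathbb R^n$ and $U(x)\subset\mathbb R^m$ be sets whose graphs are bounded and Borel. We write $z=(\varphi,u)$, $\xi=(x,z)$, and
$$\Xi=\{(x,z):x\in G,\ z\in X(x)\times U(x)\}.$$
A *control* is a Borel selection of $U(\cdot)$. A *pair* $w=(\varphi,u)$ is a Borel selection of $X(\cdot)\times U(\cdot)$, and along a pair we put $\xi(x)=(x,w(x))$. A pair is *admissible* if, almost everywhere,
$$\varphi(x)=\varphi_0(x)+\sum_{k=1}^r\frac1{k!}\int_{G^k}f_k(x,\xi(y_1),\dots,\xi(y_k))\,dy. \tag{1.1}$$
The functional to be minimized is
$$J(w)=\sum_{k=1}^r\frac1{k!}\int_{G^k}F_k(\xi(y_1),\dots,\xi(y_k))\,dy. \tag{1.2}$$
Here $r\ge2$, and some kernels may vanish. For any pair, the *residual* $e(x;w)$ is the right side of (1.1) minus the left side.

We fix an admissible pair $\bar w=(\bar\varphi,\bar u)$, put $\bar\xi(x)=(x,\bar w(x))$, and make three assumptions.

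**(A1)** The function $\varphi_0$ is bounded and Borel. Each $f_k$ and $F_k$ is symmetric in $\xi_1,\dots,\xi_k$ and is a finite sum of products $\chi g$. The factor $\chi$ depends only on the order relations among the first coordinates of the spatial variables. The factor $g$ and its $z$-derivatives up to order $r$ are continuous for spatial variables in $\overline G$ and all $z_i\in\mathbb R^{n+m}$.

**(A2)** Every control $u$ belongs to an admissible pair $(\varphi_u,u)$, and $\|\varphi-\varphi_u\|_1\le C\|e(\cdot\,;\varphi,u)\|_1$ for all pairs.

**(A3)** The linear co-state equation (3.3) below has a bounded Borel solution.

The factors $\chi$ allow Fredholm and Volterra equations to be treated together. In Section 7 we verify (A2) and (A3) for Volterra equations with uniformly bounded solutions, and locally for Fredholm equations whose linearization has a bounded resolvent kernel.

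The *growth constant* $c^*\in[-\infty,\infty]$ is the supremum of the real numbers $c$ such that
$$J(\varphi_u,u)-J(\bar w)\ge c\,\|u-\bar u\|_1^2\qquad\text{for all controls }u. \tag{1.3}$$
Thus $\bar u$ is globally optimal exactly when $c^*\ge0$.

Belbas [B] introduced these control problems. For $r=2$ he expressed the first and second variations of $J$ through a Hamiltonian $H$ and an ancillary Hamiltonian $h_2$. For an unconstrained weak local minimum he obtained a pointwise sufficient condition, the positive definiteness of a matrix depending on two points of $G$ [B, (5.5)]. He described the problems as non-Pontryaginian, because $H$ is a functional of the control.

We show first that Pontryagin's principle does hold when the functional arguments of $H$ are frozen at $\bar w$ (Theorem 3.1). Our main result, Theorem 4.1, replaces the two-point sufficient condition by an $N$-point extremum principle $P(c)$. This principle implies (1.3), and it holds, with finite $N$, for **every** $c<c^*$. It concerns the nonlinear problem itself and applies to arbitrary measurable controls, including bang-bang and singular ones. In the local setting of [B] it characterizes coercivity of the second variation (Corollary 7.1).

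Second-order conditions for single Volterra equations appear in [BVD, GM]. For nonconvex control sets and bang-bang controls in other settings, see [L, CW]. These are local conditions. Proving global optimality by adding a null integrand and minimizing pointwise is the method of Carathéodory and Krotov [K]. One-point versions of it can leave a gap [FT, KR], and the nonlocal calibrations of [CEF] start from a field of extremals.

The closest precedents for our method are the extensions of Pólya's theorem to kernels [KV, BKOV, Be] and the Positivstellensatz for moment polynomials [KMV]. They certify strictly copositive forms, or functionals to which a positive perturbation has been added. Our functional vanishes at $\bar w$ and is not homogeneous, and its quadratic part need not be copositive. The point of Theorem 4.1 is that a certificate is nevertheless attained at finite multiplicity, with no additive error. A finite-dimensional analogue, for sums of squares under nondegeneracy conditions, is due to Nie [N].

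## 2. Kernels, gauges and certificates.

We write $\delta z=z-\bar w(x)=(\delta\varphi,\delta u)$ for finite increments. Let
$$\omega(\xi)=|\delta z|/\varrho,\qquad \Xi_+=\{\omega>0\},$$
where the constant $\varrho>0$ is chosen so that $\omega\le1$. We discard Borel null subsets of $G$ whenever convenient.

We use the following facts from [BS, Chapter 7]. The supremum of a bounded Borel function over the sections of a Borel set is universally measurable, and so are its integrals in some of the remaining variables. For each $\varepsilon>0$, the supremum is attained within $\varepsilon$ by a universally measurable selection. On $G$, such a selection agrees almost everywhere with a Borel selection.

A *kernel of multiplicity $N$* is a universally measurable function $K:\Xi^N\to\mathbb R$ such that $\sup_z|K|$ has an integrable majorant on $G^N$. The infimum of the integrals of such majorants is denoted by $\|K\|$. The average of $K$ over all permutations of $\xi_1,\dots,\xi_N$ is denoted by $\operatorname{Sym}K$.

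A *gauge* is a kernel $a$ that does not depend on $z_1$ and satisfies
$$\int_G a(x_1,\xi_2,\dots,\xi_N)\,dx_1=0$$
for almost every $(x_2,\dots,x_N)$ and all $z_2,\dots,z_N$. By Fubini's theorem, a gauge has integral zero along every pair.

To compute with kernels, we associate with $K$ the *polynomial* $P(\pi)=\pi^N(K)$. Here $\pi$ ranges over the finitely supported probability measures on $\Xi$, and $\pi^N(K)$ is the integral of $K$ against the product measure. Permuting variables or adding dummy variables does not change $P$. Conversely, polarization gives
$$\operatorname{Sym}K(\xi_1,\dots,\xi_N)=\frac1{N!}\sum_{\emptyset\ne I\subset\{1,\dots,N\}}(-1)^{N-|I|}\,|I|^N\,P\Big(\frac1{|I|}\sum_{i\in I}\delta_{\xi_i}\Big). \tag{2.1}$$
In particular, $P$ determines the integral $P(w)$ of $K$ along a pair $w$.

We write $P\succeq0$ if $P$ has a kernel $K$, and there is a gauge $a$ of the same multiplicity, such that
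$$\operatorname{Sym}(K+a)\ge0\quad\text{for almost every }(x_1,\dots,x_N)\text{ and all }z_1,\dots,z_N.$$
We call $(K,a)$ a *certificate*, of *size* $\|K\|+\|a\|$. The notation $P\succeq P'$ means $P-P'\succeq0$, and $P\approx P'$ means that $P-P'$ is the polynomial of a gauge.

Finally, let $\mu=\omega\pi$, a measure on $\Xi_+$, and let $D=\pi(\omega)$ be its mass. Both $D$ and $1-D$ have nonnegative kernels. For a pair $w$, the corresponding measure $\mu_w$ is the image of $\omega(\xi(x))\,dx$ under $x\mapsto\xi(x)$. Its mass is $D(w)=\|w-\bar w\|_1/\varrho$.

**Lemma 2.1.**

(a) *The relation $P\succeq0$ is preserved by sums and products, with subadditive and submultiplicative sizes. If $P\approx P'$ and $P''P\succeq0$, then $P''P'\succeq0$.*

(b) *Suppose that a polynomial $P$ is the pointwise sum of a series of polynomials $P_i\succeq0$, whose certificates have bounded multiplicities and summable sizes. Then $P\succeq0$.*

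(c) *Let $b$ be bounded and Borel on $\Xi_+$. Put $b^*(x)=\sup_z(\omega b)(x,z)\ge0$, where $\omega b=0$ off $\Xi_+$. Then $\int b^*=\sup_w\mu_w(b)$. If this number is at most $\tau$, then $\tau-\mu(b)\succeq0$, with gauge $b^*-\int b^*$.*

*Proof.* (a) Adding dummy variables preserves certificates. The tensor product of a gauge with any kernel is a gauge, after the variables are reordered. Also,
$$\operatorname{Sym}(K\otimes K')=\operatorname{Sym}(\operatorname{Sym}K\otimes\operatorname{Sym}K').$$
These three facts give the assertions.

(b) Pass to a common multiplicity. By (2.1), the symmetrized kernels of the $P_i$ sum to that of $P$. The series of gauges converges for almost every $x$, uniformly in $z$. Its sum is a gauge by dominated convergence.

(c) The equality follows from measurable selection. The kernel plus the gauge equals $(\tau-\int b^*)+(b^*-\omega b)\ge0$. ///

The next lemma combines the classical arguments of Bernstein and Pólya; compare [KV, BKOV].

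**Lemma 2.2.** *Let $\Gamma(\nu,t)=\sum_jt^j\nu^k(g_j)$ be a finite sum, with $g_j$ bounded and universally measurable on $\Xi_+^k$. Suppose that $\Gamma\ge\gamma>0$ for all $t\in[0,1]$ and all finitely supported probability measures $\nu$ on $\Xi_+$. Then $\sum_jD^{i+j}\mu^k(g_j)\succeq0$, with zero gauge, for all large $i$.*

*Proof.* With falling factorials $(l)_j$, we have
$$t^j=\sum_{l=0}^L\frac{(l)_j}{(L)_j}\binom Ll t^l(1-t)^{L-l}, \tag{2.2}$$
and $(l)_j/(L)_j-(l/L)^j\to0$ uniformly in $l$ as $L\to\infty$. Fix $L$ so large that the functions $\tilde g_l=\sum_j\frac{(l)_j}{(L)_j}g_j$ satisfy $\nu^k(\tilde g_l)\ge\gamma/2$ for all $\nu$.

The symmetrization of $\tilde g_l$ in $k+i$ variables is an average over samples drawn without replacement from $k+i$ points. Sampling with replacement gives $\nu^k(\tilde g_l)$, where $\nu$ is the empirical measure of these points. The two averages differ by at most $k^2\sup|\tilde g_l|/(k+i)$. Hence $D^i\mu^k(\tilde g_l)$ has a nonnegative kernel for large $i$. Multiply by $\binom LlD^l(1-D)^{L-l}$ and sum over $l$. ///

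Formula (2.2) also shows that a real polynomial which is positive on $[0,1]$ is a nonnegative combination of the functions $t^l(1-t)^{L-l}$, for some $L$.

We call a function on $\Xi_+^k$ *regular* if it is a uniform limit of finite sums of terms
$$\chi\,a_1(\xi_1)\cdots a_k(\xi_k),$$
with $a_i$ bounded and Borel and $\chi$ as in (A1). The same definition applies when some variables range over $G$ instead of $\Xi_+$.

Sums and products of regular functions are regular. So is the integral of a regular function over a variable $y\in G$. Indeed, once the order of the other first coordinates $x_i^1$ is fixed, $\int\chi\,a_0(y)\,dy$ is a linear combination of a constant and the functions $\int_{\{y^1<x_i^1\}}a_0(y)\,dy$.

## 3. The increment formula: first-order necessary conditions.

For a family $g=(g_k)$ of symmetric kernels and $1\le j\le r$, put
$$g^{(j)}(\xi_1,\dots,\xi_j)=\sum_{k=j}^r\frac1{(k-j)!}\int_{G^{k-j}}g_k(\xi_1,\dots,\xi_j,\bar\xi(y_{j+1}),\dots,\bar\xi(y_k))\,dy. \tag{3.1}$$
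Given a co-vector function $\psi$, define the *ancillary Hamiltonians*
$$h_j=F^{(j)}+\int_G\psi(x)f^{(j)}(x,\cdot)\,dx,\qquad H=h_1. \tag{3.2}$$
For $r=2$ these are the functions $H$ and $h_2$ of [B], with their functional arguments frozen at $\bar w$. The co-state equation is
$$\psi(x)=\nabla_\varphi H(\bar\xi(x)). \tag{3.3}$$
We fix a bounded solution. We may assume that (3.3) and $e(x;\bar w)=0$ hold for every $x$. Set
$$W(x,v)=H(x,\bar\varphi(x),v)-H(\bar\xi(x)),\qquad
\Psi(\xi)=\int_0^1\nabla_\varphi H(x,\bar\varphi(x)+s\,\delta\varphi,u)\,ds.$$

Let $\Delta_i$ be the operator that subtracts from a function its value at $z_i=\bar w(x_i)$, and let $\Delta^j=\Delta_1\cdots\Delta_j$. Then
$$\Delta^jg=\int_{[0,1]^j}\nabla_{z_1}\cdots\nabla_{z_j}g\,\Big|_{z_i=\bar w(x_i)+s_i\delta z_i}(\delta z_1\otimes\dots\otimes\delta z_j)\,ds. \tag{3.4}$$

**Theorem 3.1.** *Assume* (A1)–(A3). *For every admissible pair $w$, with all integrals taken along $w$,*
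$$J(w)-J(\bar w)=\int_G(\Delta^1H-\psi\,\delta\varphi)\,dx+\sum_{j=2}^r\frac1{j!}\int_{G^j}\Delta^jh_j\,dx. \tag{3.5}$$
*Moreover, $c^*>-\infty$ if and only if*
$$H(x,\bar\varphi(x),\bar u(x))=\min_{v\in U(x)}H(x,\bar\varphi(x),v)\quad\text{for almost every }x. \tag{3.6}$$
*In particular, (3.6) holds if $\bar u$ is optimal.*

*Proof.* Let $w$ be any pair. In each variable, the identity operator is $\Delta_i$ plus evaluation at $\bar w(x_i)$. Expanding the product of these decompositions and using symmetry, we obtain
$$J(w)-J(\bar w)=\sum_{j=1}^r\frac1{j!}\int\Delta^jF^{(j)},\qquad e(x;w)=T(x)-\delta\varphi(x), \tag{3.7}$$
where
$$T(x)=\sum_{j=1}^r\frac1{j!}\int\Delta^jf^{(j)}(x,\cdot).$$
If $w$ is admissible, adding $\int\psi e=0$ to the first identity gives (3.5).

Since $\Delta^1H-\Psi\,\delta\varphi=W$, the identities (3.7) also give, for every pair,
$$J(w)-J(\bar w)+\int_G\Psi e\,dx=\int_GW\,dx+R(w), \tag{3.8}$$
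where
$$R(w)=\int_G(\Psi-\psi)T\,dx+\sum_{j=2}^r\frac1{j!}\int\Delta^jh_j.$$

The function $\Psi-\psi$ is Lipschitz in $z$, and it vanishes at $\bar w(x)$ by (3.3). The map $w\mapsto T$ is Lipschitz from $L^1$ to $L^\infty$ and vanishes at $\bar w$. Changing $z_1$ to $z_1'$ changes $\Delta^jh_j$ by a mixed difference, which is bounded by $C|z_1-z_1'|\prod_{i\ge2}|\delta z_i|$. Consequently $R(\bar w)=0$ and
$$|R(w)-R(w')|\le C\big(\|w-\bar w\|_1+\|w'-\bar w\|_1\big)\|w-w'\|_1. \tag{3.9}$$

Applying (A2) to the pair $(\bar\varphi,u)$ gives $\|\varphi_u-\bar\varphi\|_1\le C\|\delta u\|_1$. Therefore
$$\Big|J(\varphi_u,u)-J(\bar w)-\int_GW(x,u(x))\,dx\Big|\le C\|\delta u\|_1^2.$$
Thus (3.6) implies $c^*\ge-C$.

If (3.6) fails, measurable selection gives $\alpha>0$ and a control $v$ with $W(x,v(x))\le-\alpha$ on a set of positive measure. Use $v$ on a subset of measure $\varepsilon$, and $\bar u$ elsewhere. The increment of $J$ is at most $-\alpha\varepsilon+C\varepsilon^2$, while $\|\delta u\|_1\le C\varepsilon$. Hence $c^*=-\infty$. ///

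**Remark 3.1.** Insert in (3.5) a family of admissible pairs with uniform expansion $\bar w+\varepsilon w'+\frac12\varepsilon^2w''+o(\varepsilon^2)$. We obtain $\delta J=\int\nabla_uH\,u'$ and
$$\delta^2J=\int_G\big[\nabla_uH\,u''+\nabla_{zz}H(w'\otimes w')\big]dx+\iint_{G^2}\nabla_{z_1}\nabla_{z_2}h_2\,(w'(x)\otimes w'(y))\,dx\,dy. \tag{3.10}$$
For $r=2$ these are Theorems 3.1 and 4.1 of [B].

## 4. The $N$-point extremum principle.

For $\xi_0=(x,\varphi,u)$, the integrands of the cost and of the residual are
$$F(\xi_1,\dots,\xi_r)=\sum_k\frac{F_k(\xi_1,\dots,\xi_k)}{k!},\qquad
E(\xi_0;\xi_1,\dots,\xi_r)=\varphi_0(x)-\varphi+\sum_k\frac{f_k(x,\xi_1,\dots,\xi_k)}{k!}.$$
For $c\in\mathbb R$ and $\beta\ge0$, put
$$\begin{aligned}\Lambda(\xi_0,\dots,\xi_{2r})={}&F(\xi_1,\dots,\xi_r)-J(\bar w)-c\,|\delta u_1|\,|\delta u_2|+\Psi(\xi_0)E(\xi_0;\xi_1,\dots,\xi_r)\\&+\beta\,E(\xi_0;\xi_1,\dots,\xi_r)\cdot E(\xi_0;\xi_{r+1},\dots,\xi_{2r}).\end{aligned}$$
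The polynomial $\mathcal L$ of this kernel is an augmented Lagrangian in the sense of [H]:
$$\mathcal L(w)=J(w)-J(\bar w)-c\|\delta u\|_1^2+\int_G\Psi e\,dx+\beta\|e\|_2^2. \tag{4.1}$$

An *$N$-point Hamiltonian* is a function
$$\mathcal H=\operatorname{Sym}\big[\,\omega(\xi_1)\cdots\omega(\xi_p)\,\Lambda(\xi_{p+1},\dots,\xi_{p+2r+1})+a(x_1,\xi_2,\dots,\xi_N)\,\big], \tag{4.2}$$
where $p\ge0$, $N\ge p+2r+1$, and $a$ is a gauge. The product of the $p$ factors $\omega$ plays the role of the cost multiplier, and it equals $1$ when $p=0$. The gauge is the only unknown function in (4.2), and it enters linearly.

We say that *$P(c)$ holds* if, for some $N$, $p$, $\beta$ and $a$,
$$\mathcal H(\bar\xi(x_1),\dots,\bar\xi(x_N))=\min_{z_i\in X(x_i)\times U(x_i)}\mathcal H\big((x_1,z_1),\dots,(x_N,z_N)\big) \tag{4.3}$$
for almost every $(x_1,\dots,x_N)\in G^N$.

**Theorem 4.1.** *Assume* (A1)–(A3).

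(a) *If $P(c)$ holds, then (1.3) holds.*

(b) *$P(c)$ holds for every $c<c^*$.*

(c) *Suppose also that, for some $c_0>0$,*
$$\int_GW(x,u(x))\,dx\ge c_0\|u-\bar u\|_1^2\quad\text{for all controls }u. \tag{4.4}$$
*Then $P(c)$ holds with $p=0$ for every $c<c^*$.*

*Consequently $c^*=\sup\{c:P(c)\text{ holds}\}$. The control $\bar u$ is globally optimal with quadratic growth in $L^1$ if and only if $P(c)$ holds for some $c>0$. It is globally optimal if and only if $P(c)$ holds for every $c<0$.*

The number $N$ depends on $c$. Condition (4.4) holds in the Legendre–Weierstrass case $W(x,v)\ge c_0|v-\bar u(x)|^2$. It also holds in the usual bang-bang case, where $W(x,v)\ge\sigma(x)|v-\bar u(x)|$ with $\sigma\ge0$ and $|\{\sigma\le\varepsilon\}|\le C\varepsilon$. In that case $\int W\ge\varepsilon(\|\delta u\|_1-C'\varepsilon)$ for every $\varepsilon>0$, and one optimizes over $\varepsilon$.

We first remove the state equation from the problem. Call a polynomial *standard* if it has the form
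$$\Phi=\mu(\ell)+\sum_{k=2}^{r'}\mu^k(q_k), \tag{4.5}$$
with $\ell\ge0$ bounded and Borel and each $q_k$ regular.

**Lemma 4.2.** *Let $c<c^*$. For large $\beta$ there are $\gamma>0$ and a standard polynomial $\Phi\approx\mathcal L$, with $\omega\ell=W+\beta|\delta\varphi|^2$, such that*
$$\Phi(w)\ge\gamma D(w)^2\quad\text{for all pairs }w,\text{ admissible or not.} \tag{4.6}$$

*Proof.* Repeat the computation of (3.7) and (3.8), integrating against $\pi$ instead of along $w$. The only step that is not an algebraic identity is the following: a variable that enters only through $x_i$ is integrated against Lebesgue measure instead of $\pi$. This changes the polynomial by that of a gauge. With $T(x)=\sum_j\frac1{j!}\pi^j(\Delta^jf^{(j)}(x,\cdot))$, we obtain
$$\begin{aligned}\mathcal L\approx\Phi:={}&\pi\big(W+\beta|\delta\varphi|^2\big)+\sum_{j=2}^r\frac{\pi^j(\Delta^jh_j)}{j!}+\pi\big((\Psi-\psi)T-2\beta\,\delta\varphi\cdot T\big)\\&+\beta\int_G|T|^2dx-c\,\pi(|\delta u|)^2.\end{aligned}$$

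By Theorem 3.1 we may assume that $W\ge0$ everywhere. The quotients of $W$, $\Psi-\psi$, $\delta\varphi$ and $\delta u$ by $\omega$ are bounded Borel functions on $\Xi_+$.

Let $g$ be a smooth factor in (A1), with some variables frozen at $\bar\xi(y)$. By (3.4), the quotient $\Delta^jg/\prod_i\omega(\xi_i)$ is a continuous function of the quantities
$$\big(x_i,\ \bar w(x_i),\ \delta z_i,\ \delta z_i/|\delta z_i|\big),\qquad \bar\xi(y),\qquad x,$$
all of which range in compact sets. It is therefore regular, by the Stone–Weierstrass theorem. Products and integration over spatial variables preserve regularity. Hence $\Phi$ is standard, with $r'=2r$.

Now choose $c_1\in(c,c^*)$. For a pair $w=(\varphi,u)$, put $\sigma=\|\delta u\|_1$ and $\varepsilon=\|e(\cdot\,;w)\|_2$. By (A2),
$$\|\varphi-\varphi_u\|_1\le C\varepsilon,\qquad D(w)+D(\varphi_u,u)\le C(\sigma+\varepsilon).$$
Compare (3.8) at $w$ and at $(\varphi_u,u)$. The integrals of $W$ agree, so (3.9) and (1.3) give
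$$\Phi(w)=\mathcal L(w)\ge(c_1-c)\sigma^2-C(\sigma+\varepsilon)\varepsilon+\beta\varepsilon^2,$$
with $C$ independent of $\beta$. For large $\beta$, the right side dominates a positive multiple of $(\sigma+\varepsilon)^2$. This proves (4.6). ///

*Proof of Theorem 4.1.* The integral of $\mathcal H$ along a pair $w$ is $D(w)^p\mathcal L(w)$, and it vanishes for $w=\bar w$. Thus (4.3) implies $D(w)^p\mathcal L(w)\ge0$. If $w$ is admissible and $D(w)>0$, this is (1.3). If $D(w)=0$, then (1.3) is trivial. This proves (a).

Let $c<c^*$. Lemma 4.2 and Theorem 5.1 below give $D^p\mathcal L\succeq0$ for some $p$. By (2.1), some $\mathcal H$ of the form (4.2) is then nonnegative for almost every $x$ and all $z$. Its integral along $\bar w$ is zero, so it vanishes almost everywhere along $\bar w$. This proves (b).

Under (4.4) we have
$$\mu_w(\ell)\ge c_0\|\delta u\|_1^2+\beta\|\delta\varphi\|_1^2\ge c_0'D(w)^2$$
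for some $c_0'>0$. Theorem 6.1 below then gives $\mathcal L\succeq0$, which proves (c). ///

## 5. Construction of the certificate.

**Theorem 5.1.** *Let $\Phi$ be standard and satisfy (4.6). Then $D^p\Phi\succeq0$ for some $p$. The gauge can be chosen so that*
$$|a|\le C\,\omega(\xi_2)\cdots\omega(\xi_{p+2}). \tag{5.1}$$

The factor $D^p$ supplies a sample from the probability measure $\mu/D$, however small $D$ may be. From the sample we compute a mass $\tau$ up to which $\Phi$ remains positive in the sampled direction. We then find a linear inequality which excludes larger masses in that direction. Choosing a linear inequality from a sample is an idea familiar from dense combinatorial optimization [AKK].

*Proof.* **Step 1: reductions.** Approximate each $q_k$ uniformly from below by a finite sum of products whose factors $a_i$ take finitely many values. This subtracts from $\Phi$ a polynomial with a nonnegative kernel. Since $D\le1$, a sufficiently close approximation preserves (4.6) with a smaller $\gamma$. We may therefore assume that $\Xi_+$ is divided into finitely many Borel *types*, and that $q_k$ depends only on the types of its arguments and the order of their first coordinates.

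Let $\mathcal C$ consist of the sets
$$\{\xi\text{ of a given type}:x^1\in I\}\quad\text{and}\quad\{\ell\in I\},$$
where $I$ is a left half-line, open or closed, possibly empty or all of $\mathbb R$. For a signed measure $\sigma$, put $|\sigma|_{\mathcal C}=\sup_{S\in\mathcal C}|\sigma(S)|$. Define
$$Q(\nu,t)=\sum_{k=2}^{r'}t^{k-2}\nu^k(q_k),\qquad\text{so that}\qquad\Phi(t\nu)=t\,\nu(\ell)+t^2Q(\nu,t).$$
With all arguments but one fixed, $q_k$ is a combination of a bounded number of indicators of sets in $\mathcal C$, with bounded coefficients. Hence, for measures of mass at most $1$ and $t\in[0,1]$,
$$|Q(\nu,t)-Q(\nu',t)|\le C|\nu-\nu'|_{\mathcal C}. \tag{5.2}$$

Let $\mathcal K$ be the convex hull of the measures $\mu_w$. It contains $0$. It is closed under restriction to Borel sets, since $w$ can be replaced by $\bar w$ on any Borel subset of $G$. Writing $|\mu|$ for the mass, we claim that
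$$\Phi(\mu)\ge\gamma|\mu|^2\qquad(\mu\in\mathcal K). \tag{5.3}$$
Given $\mu=\sum_i\theta_i\mu_{w_i}$, partition $G$ into sets made of increasingly thin parallel slabs, whose indicators converge weak* to the constants $\theta_i$. Use $w_i$ on the $i$-th set. The tensor products of the indicators converge weak* on $G^k$, so (4.6) gives (5.3) in the limit.

**Step 2: a linear inequality attached to a sample.** Let $\eta\in\Xi_+^M$. Let $\nu_\eta$ be its empirical measure, and put $s=\nu_\eta(\ell)$. Define
$$\tau=\tau_\eta=\inf\{t\in(0,1]:s+tQ(\nu_\eta,t)<\gamma t/2\},$$
with $\tau=1$ if the set is empty. This is a Borel function of $\eta$. In Steps 2 and 3, all constants are independent of $M$ and $\eta$.

We claim that, for a sufficiently small $\varepsilon\in(0,1/4)$,
$$|\mu|-\tau\le\varepsilon^{-1}\big|\mu-|\mu|\nu_\eta\big|_{\mathcal C}\qquad(\mu\in\mathcal K). \tag{5.4}$$
If this fails, then $|\mu|>\tau$, and $\nu=\mu/|\mu|$ satisfies $|\nu-\nu_\eta|_{\mathcal C}<\varepsilon$. Choose $t\in(0,|\mu|]$ with $s+tQ(\nu_\eta,t)<\gamma t/2$. In particular, $s\le Ct$.

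Let $\nu'$ be the restriction of $\nu$ to $\{\ell\le s/\sqrt\varepsilon\}$. Markov's inequality gives $\nu_\eta(\ell>s/\sqrt\varepsilon)\le\sqrt\varepsilon$, and this is also true when $s=0$. Thus $\nu-\nu'$ has mass at most $2\sqrt\varepsilon$. Moreover,
$$\nu'(\ell)\le\int_0^{s/\sqrt\varepsilon}\big(\nu_\eta(\ell>\theta)+\varepsilon\big)\,d\theta\le s+s\sqrt\varepsilon.$$
Since $t\nu'\in\mathcal K$, inequalities (5.2) and (5.3) give
$$\gamma t(1-2\sqrt\varepsilon)^2\le\nu'(\ell)+tQ(\nu',t)\le t\big(\gamma/2+C\sqrt\varepsilon\big).$$
This is impossible for small $\varepsilon$, and (5.4) follows.

Distribution functions are monotone, and those of $\nu_\eta$ are constant between sample values. The supremum in (5.4) can therefore be restricted to half-lines whose endpoints are sample values or $\pm\infty$. This gives a finite list of sets $S_i(\eta)$, with indicators jointly Borel in $(\eta,\xi)$. Thus (5.4) says that
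$$\sup_{\mu\in\mathcal K}\ \min_{\sum|\lambda_i|\le1}\ \mu\Big(1+\varepsilon^{-1}\sum_i\lambda_i\big(1_{S_i}-\nu_\eta(S_i)\big)\Big)\le\tau.$$
Only finitely many bounded linear functionals of $\mu$ occur. By the finite-dimensional minimax theorem, a single $\lambda$ works for all $\mu$.

If we subtract $1/M$ from the integrand, a nearby rational $\lambda$ in the same ball also works. Take the first such $\lambda$ in a fixed enumeration, and set
$$b_\eta=1-\frac1M+\varepsilon^{-1}\sum_i\lambda_i\big(1_{S_i}-\nu_\eta(S_i)\big).$$
By Lemma 2.1(c), the condition imposed on $\lambda$ is $\int b_\eta^*\le\tau_\eta$. It is a universally measurable condition on $\eta$. Hence $b_\eta(\xi)$, $b_\eta^*(x)$ and $\int b_\eta^*$ are bounded and jointly universally measurable. For every probability measure $\nu$, we have
$$\int_Gb_\eta^*\,dx\le\tau_\eta,\qquad\nu(b_\eta)-1\ge-\frac1M-\frac{|\nu-\nu_\eta|_{\mathcal C}}\varepsilon. \tag{5.5}$$

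**Step 3: an identity in one variable.** Write $Q(t)=Q(\nu_\eta,t)$. Put $\kappa=s$ if $\tau=1$, and $\kappa=\gamma/2-Q(\tau)$ otherwise. Then
$$0\le\kappa\le C,\qquad s=\kappa\tau,\qquad\kappa+Q(\tau)\ge\gamma/2.$$
For $\tau=1$ this follows from the definition of $\tau$. For $0<\tau<1$, use $s+\tau Q(\tau)=\gamma\tau/2$. For $\tau=0$, the definition forces $s=0$ and $Q(0)\le\gamma/2$.

We claim that there are integers $i_1,i_2$, independent of $M$ and $\eta$, such that
$$B_\eta(t)=\kappa(1-t)^{i_1}+\tfrac\gamma8\,t\,(1-\tau+t)^{i_2}$$
satisfies
$$s+tQ(t)=B_\eta(t)(\tau-t)+t\,g_\eta(t),\qquad g_\eta\ge\gamma/8\ \text{ on }[0,1]. \tag{5.6}$$
The identity holds with
$$g_\eta(t)=g^0(t)+\tfrac\gamma8(1-\tau+t)^{i_2}(t-\tau),\qquad g^0(t)=Q(t)+\kappa+\kappa(\tau-t)\sum_{i=0}^{i_1-1}(1-t)^i.$$

Choose $t_0\in(0,1)$ so that $Q$ varies by at most $\gamma/8$ on intervals of length $t_0$. Then choose $i_1$ so that $\kappa(1-t_0)^{i_1}/t_0\le\gamma/8$. For $t_0\le t\le\tau$,
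$$g^0(t)=\frac st+Q(t)-\frac{\kappa(1-t)^{i_1}(\tau-t)}t\ge\frac{3\gamma}8.$$
Also $g^0(\tau)\ge\gamma/2$. The last term in the definition of $g^0$ is nonincreasing on $[0,\tau]$. Comparing with the value at $\min(t_0,\tau)$, we conclude that $g^0\ge\gamma/4$ on $[0,\tau]$. Hence $g_\eta\ge\gamma/8$ there.

With $i_1$ fixed, $g^0$ and its derivative are uniformly bounded on $[0,1]$. There is therefore a fixed $h>0$ such that $g_\eta\ge g^0\ge\gamma/8$ on $[\tau,\tau+h]\cap[0,1]$. For $t\ge\tau+h$, we have $g_\eta-g^0\ge\frac\gamma8h(1+h)^{i_2}$. A large $i_2$ completes the proof of (5.6).

**Step 4: averaging.** Let $\nu$ be a finitely supported probability measure on $\Xi_+$, and let $\mathbb E$ denote expectation over $\eta$ with law $\nu^M$. Since $\mathbb Es=\nu(\ell)$, (5.6) gives
$$\nu(\ell)+tQ(\nu,t)=\mathbb E\big[B_\eta(t)\big(\tau_\eta-t\nu(b_\eta)\big)\big]+t\,\Gamma(\nu,t), \tag{5.7}$$
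where
$$\Gamma(\nu,t)=\mathbb E\big[g_\eta(t)+Q(\nu,t)-Q(\nu_\eta,t)+B_\eta(t)(\nu(b_\eta)-1)\big].$$

The Dvoretzky–Kiefer–Wolfowitz inequality [M] states that, for any law on $\mathbb R$, the uniform distance between the distribution function and the empirical one of $M$ independent samples exceeds $\theta$ with probability at most $2e^{-2M\theta^2}$. Apply it to $\ell$. For each type, apply it also to the variable equal to $x^1$ on that type and to a large constant elsewhere. We obtain
$$\mathbb E|\nu-\nu_\eta|_{\mathcal C}\le C/\sqrt M,$$
uniformly in $\nu$. By (5.2), (5.5) and $0\le B_\eta\le C$, we can fix $M\ge r'$ so that $\Gamma\ge\gamma/16$ for all $\nu$ and $t$.

Put $t=D$ and $\nu=\mu/D$ in (5.7), and multiply by $D^{p+1}$:
$$D^p\Phi=D^{p+1-M}\int B_\eta(D)\big(\tau_\eta-\mu(b_\eta)\big)\,\mu^M(d\eta)+D^{p+2}\,\Gamma(\mu/D,D). \tag{5.8}$$
For $p\ge M$, this is an identity between polynomials, all of which vanish when $D=0$. By Lemma 2.2, with $k=M+1$, the last term is $\succeq0$ with zero gauge when $p$ is large.

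The polynomial $B_\eta(D)$ is a combination of $(1-D)^{i_1}$ and powers of $D$, with bounded nonnegative Borel coefficients. For each such coefficient $\alpha(\eta)$,
$$\int\alpha(\eta)\big(\tau_\eta-\mu(b_\eta)\big)\,\mu^M(d\eta)\succeq0.$$
Indeed, by (5.5) and the proof of Lemma 2.1(c), a suitable gauge is
$$\Big(b_\eta^*(x)-\int_Gb_\eta^*\Big)\,\alpha(\eta)\prod_{i=1}^M\omega(\eta_i).$$
So the first term on the right of (5.8) is also $\succeq0$. Its gauge is a bounded function times $M+(p+1-M)$ factors $\omega$, which gives (5.1). ///

## 6. Removal of the cost multiplier.

**Theorem 6.1.** *Let $\Phi$ be standard and satisfy (4.6). Suppose that $\mu_w(\ell)\ge c_0D(w)^2$ for all pairs, with $c_0>0$. Then $\Phi\succeq0$.*

We divide $\Xi_+$ into overlapping blocks according to the size of $\ell$, and average over the blocks as in the shifting method of [HM]. There may be infinitely many blocks, but their certificates will all have the same multiplicity.

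*Proof.* Apply the hypothesis to the restriction of $\mu_w$ to $\{\ell\le s\}$. This gives $\mu_w(\ell\le s)\le s/c_0$. By Lemma 2.1(c), every Borel set $S\subset\{\ell\le s\}$ satisfies
$$\|\omega1_S\|\le s/c_0,\qquad s/c_0-\mu(S)\succeq0\ \text{ with size at most }4s/c_0. \tag{6.1}$$
Taking $s=0$ and discarding a null subset of $G$, we may assume that $\ell>0$ on $\Xi_+$. Define the integer $j(\xi)$ by $2^{j-1}<\ell(\xi)\le2^j$. It is bounded above.

Put $C_1=\sum_k\sup|q_k|$, and set
$$\Phi_\theta=\Phi-2\theta\mu(\ell)=(1-2\theta)\Phi+2\theta(\Phi-\mu(\ell)).$$
For a small fixed $\theta\in(0,1/2)$, this polynomial is standard, and $\Phi_\theta(w)\ge\gamma D(w)^2/2$. Thus
$$D^p\Phi_\theta\succeq0,\qquad\Phi_\theta+C_1D^2\succeq0. \tag{6.2}$$
The first relation is Theorem 5.1, where we may take $p\ge1$. The second holds with zero gauge, because $\omega\le1$.

**Step 1: separation of the blocks.** Let $A$ be a positive integer. For $l\in\mathbb Z$, let $\mu_l$ be the restriction of $\mu$ to
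$$I_l=\{l-A<j\le l\}.$$
Each point belongs to exactly $A$ blocks. The points $\xi_1,\dots,\xi_k$ belong simultaneously to $(A-\max_ij(\xi_i)+\min_ij(\xi_i))^+$ blocks. Hence
$$\Phi-\frac1A\sum_l\Phi(\mu_l)=\sum_k\mu^k(q_k\zeta_k),\qquad0\le\zeta_k\le\min\Big(1,\ \frac1A\sum_{i,i'}\big(j(\xi_i)-j(\xi_{i'})\big)^+\Big).$$
Since $\omega\le1$, this polynomial is $\succeq-(C_2/A)V$, where $C_2=\sum_kk^2\sup|q_k|$ and
$$V=\mu^2\big((j(\xi_1)-j(\xi_2))^+\big)=\sum_l\mu(j>l)\,\mu(j\le l).$$
The kernel of $V$ has finite norm by (6.1). By (6.1) and Lemma 2.1(b),
$$\frac{\mu(2^j)}{c_0}-V=\sum_l\mu(j>l)\Big(\frac{2^l}{c_0}-\mu(j\le l)\Big)\succeq0,$$
since the $l$-th term has size $O(2^l)$ and vanishes for large $l$.

Now $2^j\le2\ell$. Fixing $A\ge2C_2/(c_0\theta)$, we obtain
$$\Phi\succeq\frac1A\sum_l\Phi(\mu_l)-\theta\mu(\ell)=\frac1A\sum_l\big[\Phi_\theta(\mu_l)+\theta\mu_l(\ell)\big]. \tag{6.3}$$

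**Step 2: a single block.** Fix a nonempty block $I_l$. Put $s=2^l$ and $y=c_0\mu(I_l)/s$. By (6.1), $y\succeq0$ and $1-y\succeq0$, with sizes bounded independently of $l$.

Compose the certificates (6.2), in every variable, with the map that fixes $I_l$ and sends each other point $(x,z)$ to $\bar\xi(x)$. This operation preserves gauges and pointwise inequalities. It gives
$$y^p\Phi_\theta(\mu_l)\succeq0,\qquad\Phi_\theta(\mu_l)+C_1(s/c_0)^2y^2\succeq0.$$
Both certificates have size $O(s)$. For the kernels this follows from (6.1). By (5.1), the gauge of the first has norm at most $C(c_0/s)^p(s/c_0)^{p+1}$.

Choose an integer $M$, independent of $l$, so large that
$$g(t)=\theta c_02^{-A}-C_1t(1-t^p)^M$$
is positive on $[0,1]$. Direct expansion gives
$$\begin{aligned}\Phi_\theta(\mu_l)+\theta\mu_l(\ell)={}&y^p\Phi_\theta(\mu_l)\sum_{i=0}^{M-1}(1-y^p)^i+(1-y^p)^M\big[\Phi_\theta(\mu_l)+C_1(s/c_0)^2y^2\big]\\&+\theta\,\mu_l(\ell-2^{-A}s)+(s/c_0)^2\,y\,g(y).\end{aligned}$$
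All four terms on the right are $\succeq0$. For the first two, use $1-y^p=(1-y)(1+y+\dots+y^{p-1})$. For the third, $\ell>2^{-A}s$ on $I_l$. For the fourth, use the remark after Lemma 2.2.

The resulting certificate has size $O(2^l)$ and multiplicity independent of $l$. The blocks are empty for large $l$, so these sizes are summable. Lemma 2.1(b) and (6.3) complete the proof. ///

## 7. Volterra equations, local minima and the second variation.

**7.1. Volterra equations.** Take $G=(0,1)$, and let $f_k$ contain the factor $\prod_i1_{\{y_i<x\}}$. Assume (A1), and suppose that solutions exist for all controls and remain in a bounded Borel set $X$. Then
$$|\varphi-\varphi_u|(x)\le|e(x)|+C\int_0^x|\varphi-\varphi_u|\,dy,$$
and Gronwall's inequality gives (A2). Equation (3.3) is a linear backward Volterra equation with bounded data, so (A3) holds.

A terminal cost $F_0(\varphi(1))$ of class $C^r$ can also be included. Adjoin a state component $Y(x)$ equal to the right side of (1.1) at the final time, and add $F_0(Y)$ to $F_1$. Since $Y$ occurs in none of the $f_k$, assumptions (A2) and (A3) persist.

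**7.2. Local minima in $L^1$.** Let $c^*_{\rm loc}$ be the supremum of the numbers $c$ for which (1.3) holds in some $L^1$-neighborhood of $\bar u$. Allow in $\Lambda$ an additional term $\beta'|\delta u_1||\delta u_2||\delta u_3|$, with $\beta'\ge0$. The modified principle holds for every $c<c^*_{\rm loc}$, and it implies $c\le c^*_{\rm loc}$.

Indeed, $J$ is bounded. For $c_1<c^*_{\rm loc}$ and large $\beta'$, we therefore have
$$J(\varphi_u,u)-J(\bar w)+\beta'\|\delta u\|_1^3\ge c_1\|\delta u\|_1^2$$
for all controls. In particular $c^*>-\infty$. The new term has the form $\mu^3(q)$ with $q$ regular, so the proofs of Section 4 apply unchanged.

**7.3. The second variation.** We now take the setting of [B, Section 5]. There are no constraints, (A1) holds, $\bar w$ is a bounded solution of (1.1), and the linearized state equation has a bounded resolvent kernel. The resolvent gives (A3).

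Suppose that $\nabla_uH=0$ along $\bar w$. Write $\delta^2J(v)$ for (3.10), with $u'=v$ and $\varphi'$ the corresponding solution of the linearized equation. A *tube* is a choice of closed balls $X(x)$ and $U(x)$, of constant positive radii, centered at $\bar\varphi(x)$ and $\bar u(x)$.

**Corollary 7.1.** *In this setting the following are equivalent.*

(i) *For some $\alpha>0$, $\delta^2J(v)\ge\alpha\|v\|_2^2$ for all $v\in L^2$.*

(ii) *The matrix $\nabla_{uu}H(\bar\xi(x))$ is uniformly positive definite almost everywhere, and on some tube $P(c)$ holds with $p=0$ and $c>0$.*

*Proof.* If the control radius is sufficiently small relative to the state radius, the implicit function theorem in $L^\infty$ gives a solution $\varphi_u$ in the tube for every control.

For two pairs in the tube, $e(w)-e(w')$ differs from its linearization at $\bar w$ by $o(1)\|w-w'\|_1$ in the supremum norm, where $o(1)\to0$ as the tube shrinks. Applying the resolvent gives (A2). It also shows that $\varphi_u-\bar\varphi$ differs uniformly from the linearized state by $o(1)\|\delta u\|_1$. Hence (3.5) and (3.10) give
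$$J(\varphi_u,u)-J(\bar w)=\tfrac12\delta^2J(\delta u)+o(1)\|\delta u\|_2^2, \tag{7.1}$$
$$\Big|\delta^2J(v)-\int_G\nabla_{uu}H(v\otimes v)\,dx\Big|\le C\|v\|_1^2. \tag{7.2}$$

Assume (i). By (7.1), $c^*>0$ on a small tube. Testing (7.2) with functions supported on small sets gives $\nabla_{uu}H\ge\alpha I$ almost everywhere. Thus $W\ge\frac\alpha4|\delta u|^2$ on a small tube, and Theorem 4.1(c) gives (ii).

Assume (ii). The proof of Theorem 4.1(a) does not use (A2). Together with (7.1), it gives $\delta^2J(v)\ge2c\|v\|_1^2$ for bounded $v$, and then for all $v\in L^2$ by density. By (7.2), we also have $\delta^2J(v)\ge\alpha'\|v\|_2^2-C\|v\|_1^2$ for some $\alpha'>0$. A convex combination of the two inequalities gives (i). ///

The two-point condition of [B], with a uniformly positive definite matrix, implies (i). Example 8.2 shows that it is not necessary for (i).

## 8. Examples with double integrals.

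In these examples $G=(0,1)$, $r=2$, $f_k=0$, $\varphi_0=0$, $X=\{0\}$, $\bar u=0$ and $\omega=|u|$.

**Example 8.1 (an explicit gauge).** Let $U=[0,1]$, $0<\kappa<1$, and
$$J=\int xu\,dx-\frac\kappa2\Big(\int u\,dx\Big)^2.$$
The second variation is negative in every nonzero feasible direction. Take $c=(1-\kappa)/2$, $p=0$ and $a=(1_{\{x_1<x_2\}}-x_2)u_2$. Almost everywhere,
$$\mathcal H=\operatorname{Sym}\big[1_{\{x_1<x_2\}}\,u_2(1-u_1)\big]\ge0.$$
Thus $\bar u$ is globally optimal. The controls $1_{(0,s)}$ show that $c^*=(1-\kappa)/2$.

**Example 8.2 (no fixed $N$ suffices).** Let $U=[-1,1]$, $\kappa>0$, and
$$J=\int u^2dx+\kappa\Big(\int u\,dx\Big)^2.$$
Here $c^*=1$, the second variation is coercive, and (4.4) holds. The matrix of [B, (5.5)] is proportional to $\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix}$, so it is positive definite only for $\kappa<1$.

Suppose that $P(c)$ holds with $N$ points. Let $N'\in\{N,N+1\}$ be even. Take for $u_1,\dots,u_N$ the first $N$ entries of a uniformly random vector in $\{\pm1\}^{N'}$ with sum zero. Then $\mathbb E\,u_iu_j=-1/(N'-1)$ for $i\ne j$.

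Average the inequality in (4.3) over these values and integrate over $G^N$. The gauge disappears, and we obtain $1-c-\kappa/(N'-1)\ge0$. Hence
$$(1-c)N\ge\kappa.$$
Thus $N$ cannot be bounded in terms of $r$, $d$, $n$ and $m$. Also $P(c^*)$ fails, so the strict inequality in Theorem 4.1(b) is necessary.

**Example 8.3 (the cost multiplier is needed).** Let $U=\{-1,0,1\}$, $\varepsilon\ge0$, and
$$J=\Big(\int u\,dx\Big)^2+\varepsilon\Big(\int u^2dx\Big)^2.$$
Then $c^*=\varepsilon$ and $W=0$.

Suppose that $P(c)$ holds with exponent $p$, and put $k=p+2$. Give exactly $k$ of the $u_i$ the values $\pm1$, with $|\sum u_i|\le1$, and set the others equal to zero. Integration of (4.3) over $G^N$ gives
$$0\le\frac{(\sum u_i)^2-k}{k(k-1)}+\varepsilon-c\le-\frac1k+\varepsilon-c.$$
Therefore $(p+2)(\varepsilon-c)\ge1$. For $0<\varepsilon<1/2$, the control $\bar u$ is globally optimal with quadratic growth, but no principle with $p=0$ and $c\ge0$ holds. Hence (4.4) cannot be omitted from Theorem 4.1(c). For $\varepsilon=0$, the control is optimal but $P(0)$ fails. Optimality without growth therefore needs, in general, negative values of $c$ tending to zero.

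## References.

[AKK] S. Arora, D. Karger, M. Karpinski, Polynomial time approximation schemes for dense instances of NP-hard problems, *J. Comput. System Sci.* 58 (1999).

[B] S. A. Belbas, Optimal control of second-order integral equations, arXiv preprint, April 2019.

[Be] B. Bekker, Optimization hierarchies for extremal geometry through complete positivity, arXiv:2609.34845.

[BKOV] B. Bekker, O. Kuryatnikova, F. M. de Oliveira Filho, J. C. Vera, Optimization hierarchies for distance-avoiding sets in compact spaces, arXiv:2304.05429.

[BS] D. P. Bertsekas, S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, 1978.

[BVD] J. F. Bonnans, C. de la Vega, X. Dupuis, First and second order optimality conditions for optimal control problems of state constrained integral equations, arXiv:1205.3614.

[CEF] X. Cabré, I. U. Erneta, J.-C. Felipe-Navarro, Null-Lagrangians and calibrations for general nonlocal functionals and an application to the viscosity theory, arXiv:2312.11636.

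[CW] C. Christof, G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, arXiv:1707.07579.

[FT] G. Fantuzzi, I. Tobasco, Sharpness and non-sharpness of occupation measure bounds for integral variational problems, arXiv:2207.13570.

[GM] J. J. Gasimov, N. I. Mahmudov, Second-order maximum principle controlled weakly singular Volterra integral equations, *Arch. Control Sci.* 34 (2024), 863–880.

[H] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969).

[HM] D. S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, *J. ACM* 32 (1985).

[K] V. F. Krotov, *Global Methods in Optimal Control Theory*, Marcel Dekker, 1996.

[KMV] I. Klep, V. Magron, J. Volčič, Sums of squares certificates for polynomial moment inequalities, arXiv:2306.05761.

[KR] M. Korda, R. Rios-Zertuche, The gap between a variational problem and its occupation measure relaxation, arXiv:2205.14132.

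[KV] O. Kuryatnikova, J. C. Vera, Positive semidefinite approximations to the cone of copositive kernels, arXiv:1812.00274.

[L] H. Lou, Second-order necessary/sufficient conditions for optimal control problems in the absence of linear structure, arXiv:1008.1020.

[M] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *Ann. Probab.* 18 (1990).

[N] J. Nie, Optimality conditions and finite convergence of Lasserre's hierarchy, *Math. Program.* 146 (2014).
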